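# Sharp Limits on Shaping Pulses for Bistable Systems That Are Eventually Monotone Under Constant Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bistable monotone system, a stronger pulse never has to be longer in order to switch the system. Sootla, Mauroy and Gonçalves asked what remains of this picture for eventually monotone systems, and whether the level sets of their switching function are connected. We consider bistable systems on a compact convex set, with a bounded input that acts positively, whose flow under every constant input has a positive Jacobian after a transient $\delta$. We show that the minimal switching duration can increase with the magnitude, but by less than $\delta$, and that the switching function obeys three explicit inequalities. The main result is the converse. On a compact range of pulses, every smooth curve or function obeying these constraints is realized exactly by a three-state system with an additive input, whose unforced transient is as short as desired. In this class the negative level sets are always connected, while a positive level set can meet a rectangle of pulses shorter than $\delta$ in any closed set.

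## 1. Introduction

Genetic circuits such as the toggle switch of Gardner et al. (2000) are hard to measure and to actuate in real time. This makes it attractive to move them between steady states in open loop, with a pulse of magnitude $\mu$ and duration $\tau$:
$$u(t)=\mu\,\mathbf 1_{[0,\tau]}(t).\tag{1}$$
For monotone systems (cf. Angeli and Sontag (2003)), Sootla et al. (2016b) showed that the successful pulses are bounded by a monotone curve, the *switching separatrix*. Sootla et al. (2016a) then used the dominant Koopman eigenfunction to define the *switching function* $r(\mu,\tau)$, which measures the time still needed to converge after the pulse. They proved that its level sets are monotone too, which makes them cheap to compute. Differential inequalities for $r$ were added by Sootla et al. (2018).

Sootla et al. (2016a) also found numerically monotone level sets in a toxin-antitoxin model that is not monotone. They suggested *eventual monotonicity*, that is, preservation of order after a transient, as a possible explanation. They left two problems open: to characterize the separatrix and the level sets of such systems, and to decide whether the level sets are connected. Related work describes the eigenfunctions of unforced eventually monotone systems (Sootla and Mauroy (2015)), eventually positive linear input-output systems (Sootla (2015)), and the isostables of monotone systems (Sootla and Mauroy (2017)). To our knowledge, the two problems have remained open.

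In this paper, we study both problems for bistable systems on a compact convex set, with a bounded, positively acting input. We assume that the flow under each constant input has a positive Jacobian after a time $\delta$. The minimal switching duration $T$ then satisfies
$$T(\mu)<T(\nu)+\delta\qquad\text{whenever }\nu\le\mu\text{ and }T(\nu)<\infty,\tag{2}$$
and $r$ satisfies three inequalities of a similar kind.

The main contribution is to show that these constraints cannot be improved. Every smooth positive curve satisfying (2) on a compact interval of magnitudes is part of a separatrix. Every smooth function satisfying the three inequalities on a compact rectangle is the restriction of a switching function. In particular, eventual monotonicity of the unforced system, however short its transient, does not make the separatrix monotone. The result is in the spirit of the construction by Smale (1976) for competitive systems, although the method is different.

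Section 2 collects the background. Section 3 states the results, and Section 4 gives examples. The proofs of the theorems are in the appendices.

## 2. Preliminaries

We study systems
$$\dot x=f(x,u),\qquad x\in\mathcal D\subset\mathbb R^n,\quad u\in\mathcal U=[0,\mu_+].\tag{3}$$
Throughout, $\mathcal D$ is compact and convex, $f$ is $C^2$ near $\mathcal D\times\mathcal U$, and solutions starting in $\mathcal D$ lie in $\operatorname{int}\mathcal D$ at all positive times. The flow under the constant input $\mu$ is $\phi^\mu_t$, and $D\phi^\mu_t$ is its Jacobian. "Smooth" means $C^\infty$ on a neighborhood of the set in question.

*Koopman Operator.* Let $x^\bullet$ be a stable hyperbolic fixed point of the unforced system, with Jacobian $J$ and basin $\mathcal B^\bullet\subset\mathcal D$. Suppose that $J$ has a simple real eigenvalue $\lambda$ that exceeds the real parts of all the others, with left eigenvector $w$. Then there is a $C^1$ function $s$ on $\mathcal B^\bullet$ with
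$$s(\phi^0_t(x))=e^{\lambda t}s(x),\qquad \nabla s(x^\bullet)=w\tag{4}$$
(Kvalheim and Revzen (2021), Theorem 1). It is unique, since (4) forces $s(x)=\lim_{t\to\infty}e^{-\lambda t}w^T(\phi_t^0(x)-x^\bullet)$. This is the dominant Koopman eigenfunction, and the level sets of $|s|$ are the isostables of Mauroy et al. (2013).

*Eventually Monotone Systems and Their Spectral Properties.* For vectors and matrices, $\succeq$ and $\gg$ denote the entrywise weak and strict inequalities. We write $x\succ y$ if $x\succeq y$ and $x\neq y$.

**Definition 1.** Let $\delta>0$. The system (3) is *$\delta$-monotone* if $D\phi^\mu_t(x)\gg0$ for all $t\ge\delta$, $x\in\mathcal D$ and constant $\mu\in\mathcal U$.

This is the notion of eventually positive derivatives of Hirsch (1985), imposed at each constant input. As $\mathcal D$ is convex, it gives $\phi^\mu_t(x)\gg\phi^\mu_t(y)$ for $x\succ y$ and $t\ge\delta$. This is uniform strong eventual monotonicity in the sense of Sootla and Mauroy (2015). A cooperative system with irreducible Jacobian is $\delta$-monotone for every $\delta>0$.

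The next result is a variant of Theorem 1 of Sootla and Mauroy (2015).

**Proposition 2.** *If (3) is $\delta$-monotone, then $J$ has an eigenvalue $\lambda$ as above, and we can choose $w\gg0$. With this choice, $\nabla s\gg0$ on $\mathcal B^\bullet$.*

*Proof.* The first claim is the Perron–Frobenius theorem for $e^{\delta J}\gg0$, which commutes with $J$. For the second, take $t$ large in $\nabla s(x)^T=e^{-\lambda t}\nabla s(\phi_t^0(x))^TD\phi_t^0(x)$. ∎

We always make this choice, which fixes $s$ up to a positive factor.

## 3. Shaping Pulses Under Eventual Monotonicity

We make the following assumptions.

- **A1.** $\partial_uf\succ0$ on $\mathcal D\times\mathcal U$.
- **A2.** The unforced system has two stable hyperbolic fixed points $x^\ast$ and $x^\bullet$, and their basins satisfy $\mathcal D=\operatorname{cl}(\mathcal B^\ast\cup\mathcal B^\bullet)$.
- **A3.** The switching set $\mathcal S=\{(\mu,\tau):\phi^\mu_\tau(x^\ast)\in\mathcal B^\bullet\}$ is not empty.

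Following Sootla et al. (2016a), the switching function and its level sets are
$$r(\mu,\tau)=s(\phi^\mu_\tau(x^\ast)),\qquad \partial_\pm\mathcal S^\alpha=\{(\mu,\tau)\in\mathcal S: r(\mu,\tau)=\pm\alpha\}.$$
We describe the separatrix by the minimal switching duration $T(\mu)=\inf\{\tau:(\mu,\tau)\in\mathcal S\}$, and we put $I=\{\mu:T(\mu)<\infty\}$.

For monotone systems, $T$ is nonincreasing and $r$ is nondecreasing in both arguments. The first theorem lists what survives.

**Theorem 3.** *Let (3) be $\delta$-monotone and satisfy A1–A3. Then:*

*(i) $I$ is an interval, $\mathcal S=\{(\mu,\tau):\tau>T(\mu)\}$, and (2) holds.*

*(ii) On $\mathcal S$, the switching function satisfies*
$$\partial_\tau r>\lambda r,\tag{R1}$$
$$\partial_\tau r>0\quad\text{for }\tau\ge\delta,\tag{R2}$$
$$r(\mu,\tau+\delta)>e^{\lambda\delta}\,r(\nu,\tau)\quad\text{for }\nu\le\mu.\tag{R3}$$

*(iii) For $0<\alpha<\infty$, the set $\partial_-\mathcal S^\alpha$ is the graph $\tau=T_\alpha(\mu)$ of a $C^1$ function on $I$, which also satisfies (2). In particular, it is connected.*

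The proof is in Appendix A. Inequalities (R1) and (R2) adapt Lemma 1 of Sootla et al. (2018), while (2) and (R3) replace monotonicity in $\mu$. If the system is $\delta$-monotone for every $\delta>0$, the monotone picture is recovered as $\delta\to0$.

We write $T_\infty=T$. The main result says that, for smooth data on compact ranges of pulses, Theorem 3 misses no constraint.

**Theorem 4.** *Fix $\lambda<0$, $0<\delta_0\le\delta$ and $0<\mu_-<\mu_+$. Let $\mathcal C$ be the class of smooth systems (3) of the form*
$$\dot x=f_0(x)+(1,0,0)^Tu,\qquad x\in\mathcal D\subset\mathbb R^3,\tag{5}$$
*that satisfy A1–A3, are $\delta$-monotone, have dominant eigenvalue $\lambda$ at $x^\bullet$, and satisfy $D\phi^0_t\gg0$ on $\mathcal D$ for all $t\ge\delta_0$.*

*(i) Let $\alpha\in(0,\infty]$, and let $\hat T:[\mu_-,\mu_+]\to(0,\infty)$ be smooth and satisfy (2). Then some system in $\mathcal C$ has $T_\alpha=\hat T$ on $[\mu_-,\mu_+]$.*

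*(ii) Let $W=[\mu_-,\mu_+]\times[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+$. Let $\hat r:W\to\mathbb R$ be smooth and satisfy (R1)–(R3) whenever the arguments lie in $W$. Then some system in $\mathcal C$ has $W\subset\mathcal S$ and, for a suitable normalization of $s$, $r=\hat r$ on $W$.*

The proof is in Appendix B. The three states are a fast filter of the input, a clock, and a scalar bistable variable. The filter and the clock record $\mu$ and $\tau$. They set the position of a moving barrier, which pushes the bistable variable from below along a prescribed profile.

The barrier need not be monotone in $\mu$, so a perturbation of the filter can move the bistable variable the wrong way. However, this happens only at states lying essentially below the barrier of some magnitude $\nu\le\mu$. Inequality (R3) says precisely that the barrier of magnitude $\mu$ catches every such state within time $\delta$. The contact then erases the perturbation.

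## 4. Examples

*An oscillating separatrix.* Take $0<c<\delta$, $\tau_0>c$ and $\hat T(\mu)=\tau_0+\frac c2\sin(j\mu)$. By Theorem 4(i), this is the separatrix of a $\delta$-monotone system on $[\mu_-,\mu_+]$. For large $j$, pulses of the fixed duration $\tau_0$ alternate between success and failure as often as we like when $\mu$ grows. The ratio $\tau_0/\delta$ can be arbitrarily large, so pulses much longer than the transient do not restore monotonicity. Taking $c$ close to $\delta$ shows that the constant in (2) is optimal.

*A short unforced transient.* Let $\hat T$ be any smooth positive function on $[\mu_-,\mu_+]$. By Theorems 3 and 4, it is the separatrix there of a $\delta$-monotone system satisfying A1–A3 if and only if
$$\delta>\max_{\nu\le\mu}\big(\hat T(\mu)-\hat T(\nu)\big).$$
A measured separatrix thus gives a sharp lower bound on the transient of the forced system. It gives no bound on the unforced transient, since $\delta_0$ is arbitrary. Hence eventual monotonicity of the unforced toxin-antitoxin model cannot by itself explain the monotone curves observed by Sootla et al. (2016a).

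*Arbitrary level sets.* Let $\tau_+<\delta$ and $\alpha>0$, and let $\mathcal K\subset W$ be closed. Choose a smooth $\varphi\ge0$ with zero set $\mathcal K$, and put $\hat r=\alpha+c\varphi$. Conditions (R2) and (R3) are void on $W$. Condition (R1) holds for small $c>0$, because $\lambda\hat r\le\lambda\alpha<0$. Theorem 4(ii) gives a system with $\partial_+\mathcal S^\alpha\cap W=\mathcal K$. For instance, $\mathcal K$ can be a union of circles or a Cantor set. All the sets $\partial_-\mathcal S^\alpha$ of the same system are connected.

## 5. Conclusion

For $\delta$-monotone bistable systems with a positively acting input, we have characterized the smooth separatrices and switching functions on compact ranges of pulses. Monotonicity in the magnitude is replaced by a comparison with a time lag, and the best possible lag is the transient itself.

The systems we construct are stiff and are not biochemical models. We have not determined whether the toxin-antitoxin model is $\delta$-monotone. It also remains open whether two states suffice in Theorem 4, and which further constraints appear on unbounded ranges of pulses.

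## Appendix A. Proof of Theorem 3

We first prove two lemmas under the hypotheses of Theorem 3. The first is an application of the variation of constants formula of Alekseev (1961).

**Lemma 5.** *Let $x\in\mathcal D$, $t>0$ and $h\ge\delta$. Then $\phi^\mu_h(\phi^\nu_t(x))\ll\phi^\mu_{h+t}(x)$ if $\nu<\mu$. The inequality is reversed if $\nu>\mu$.*

*Proof.* Put $x_\xi=\phi^\nu_\xi(x)$. Differentiating $\phi^\mu_{h+t-\xi}(x_\xi)$ in $\xi$ gives
$$\phi^\mu_{h+t}(x)-\phi^\mu_h(x_t)=\int_0^tD\phi^\mu_{h+t-\xi}(x_\xi)\,\big[f(x_\xi,\mu)-f(x_\xi,\nu)\big]\,d\xi .$$
The matrix is positive, and A1 gives the sign of the bracket. ∎

**Lemma 6.** *(a) If $x\in\mathcal B^\bullet$, $y\in\mathcal D$ and $y\succ x$, then $y\in\mathcal B^\bullet$ and $s(y)>s(x)$.*

*(b) If $x\in\operatorname{cl}\mathcal B^\bullet$, $\mu>0$ and $t>0$, then $\phi^\mu_t(x)\in\mathcal B^\bullet$.*

*Proof.* (a) For $(\mu,\tau)\in\mathcal S$, Lemma 5 gives $\phi^0_h(\phi^\mu_\tau(x^\ast))\gg x^\ast$. Letting $h\to\infty$, we get $x^\bullet\succ x^\ast$.

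To show that $y\in\mathcal B^\bullet$, we may apply $\phi^0_\delta$ to both points and assume $y\in\operatorname{int}\mathcal D$. By A2, some $y'\gg y$ lies in one of the two basins. It cannot lie in $\mathcal B^\ast$, since $y'\succ x$ would then give $x^\ast\succeq x^\bullet$. So the trajectory of $y$ is eventually squeezed between two trajectories converging to $x^\bullet$. The same holds for every point of the segment from $x$ to $y$, and Proposition 2 gives $s(y)>s(x)$.

(b) By Lemma 5, $\phi^0_\delta(\phi^\mu_t(x))\gg\phi^0_{\delta+t}(x)\in\operatorname{cl}\mathcal B^\bullet$. The left side therefore dominates a point of $\mathcal B^\bullet$, and (a) applies. ∎

*Proof of Theorem 3.* (i) The basins are relatively open, so $T>0$ and $(\mu,T(\mu))\notin\mathcal S$. Lemma 6(b) then gives the description of $\mathcal S$. Let $\nu\in I$, $\mu\ge\nu$ and $x=\phi^\nu_{T(\nu)}(x^\ast)\in\operatorname{cl}\mathcal B^\bullet$. By Lemmas 5 and 6(b),
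$$\phi^\mu_{T(\nu)+\delta}(x^\ast)\succeq\phi^\mu_\delta(x)\in\mathcal B^\bullet .$$
Hence $(\mu,T(\nu)+\delta)\in\mathcal S$. This proves (2) and shows that $I$ is an interval.

(ii) At $x=\phi^\mu_\tau(x^\ast)$ we have $\partial_\tau r=\nabla s^Tf(x,\mu)>\nabla s^Tf(x,0)=\lambda r$, which is (R1). For $\tau\ge\delta$ we have $f(x,\mu)=D\phi^\mu_\tau(x^\ast)f(x^\ast,\mu)\gg0$, which gives (R2).

The computation for (R1) shows that $e^{-\lambda t}s(\phi^\mu_t(y))$ increases strictly for any $y\in\mathcal B^\bullet$ and $\mu>0$. Take $y=\phi^\nu_\tau(x^\ast)$. Lemmas 5 and 6 give $r(\mu,\tau+\delta)\ge s(\phi^\mu_\delta(y))>e^{\lambda\delta}s(y)$, which is (R3).

(iii) Fix $\mu\in I$. We first show that $r(\mu,\tau)\to-\infty$ as $\tau\downarrow T(\mu)$. Let $\Omega$ be the unforced omega-limit set of $x=\phi^\mu_{T(\mu)}(x^\ast)\notin\mathcal B^\bullet$. For $t\ge\delta$, Lemmas 5 and 6(b) give $\phi^0_{t+1}(x)\ll\phi^0_t(\phi^\mu_1(x))\to x^\bullet$. So every point of $\Omega$ is $\prec x^\bullet$. Since $\Omega=\phi^0_\delta(\Omega)$, in fact $\Omega\ll x^\bullet$.

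By compactness there is $y\in\mathcal B^\bullet$ with $\Omega\ll y\ll x^\bullet$, and $s(y)<0$. For each large $t$ we have $\phi^0_t(x)\ll y$. By continuity and Lemma 6(a), $r(\mu,\tau)<e^{-\lambda t}s(y)$ for all $\tau>T(\mu)$ close enough to $T(\mu)$. As $t$ is arbitrarily large, the claim follows.

By (R1), $r(\mu,\cdot)$ has a positive derivative wherever it is nonpositive, and $\liminf_{\tau\to\infty}r\ge0$. So it takes the value $-\alpha$ exactly once, and $T_\alpha$ is $C^1$ by the implicit function theorem. Finally, (R3) gives $r(\mu,T_\alpha(\nu)+\delta)>-\alpha$ for $\nu\le\mu$, which is (2) for $T_\alpha$. ∎

## Appendix B. Proof of Theorem 4

The bistable variable will follow the scalar field
$$F(\theta)=\frac{2\lambda\,\theta(\theta^2-1)}{(\theta^2+1)^2},$$
whose flow we denote by $\psi_t$. Both $F$ and $F'$ are bounded, and we put $\Lambda=\sup|F'|$. The zeros $\pm1$ are stable, with $F'(\pm1)=\lambda$, and $0$ is unstable. The function
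$$s_0(\theta)=(\theta^2-1)\,\theta^{-1/2}e^{\theta^2/4}$$
is an increasing diffeomorphism from $(0,\infty)$ onto $\mathbb R$, and $s_0'F=\lambda s_0$.

Both parts of the theorem follow from one result.

**Proposition 7.** *Let $P:W\to(-1,\infty)$ be smooth and satisfy, whenever the arguments lie in $W$,*
$$\partial_\tau P>F(P),\tag{P1}$$
$$\partial_\tau P>0\quad\text{for }\tau\ge\delta,\tag{P2}$$
$$P(\mu,\tau+\delta)>\psi_\delta(P(\nu,\tau))\quad\text{for }\nu\le\mu.\tag{P3}$$
*Assume that $P>0$ somewhere. Then there are a system in $\mathcal C$ and a smooth $\Theta:\mathcal D\to\mathbb R$ such that $\mathcal B^\bullet=\{\Theta>0\}$, $s=s_0\circ\Theta$, and $\Theta(\phi^\mu_\tau(x^\ast))=P(\mu,\tau)$ on $W$.*

*Proof.* Each parameter is fixed before those introduced after it.

**Step 1: the barrier.** Put $\kappa=\Lambda+1$ and $L=\tau_++4\delta+3$. Extend $P$ smoothly to $\mathbb R^2$ with $P_-\le P\le P_+$, where $-1<P_-<0$ and $P_+>1$. Choose
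$$0<a<\min\{\mu_-/2,\ \tau_-,\ \delta/4,\ 1/\kappa\}$$
so small that (P1)–(P3) hold on $W_a=W+[-a,a]^2$ with $\delta'=\delta-3a$ in place of $\delta$. This is possible because violations for $a\to0$ would accumulate at a violation in $W$. Let $V=[-a,\mu_++a]$ and $Z=[-a,L]$.

We construct a smooth function $B(u,\tau)$ on $\mathbb R^2$ with the following properties on $V\times Z$.

- **(B1)** $B$ satisfies (P1)–(P3) with $\delta'$ in place of $\delta$.
- **(B2)** $B=P$ on $W$, and $B(u,0)=-1$ for $u\ge\mu_--a/4$.
- **(B3)** $B<-3$ for $u\le\mu_-/2$, and $\partial_uB>0$ for $\tau\ge\tau_++1$.

Take $m>0$ with $-1+mL<P_-$ and a large $N$. Define
$$\begin{aligned}\ell_0&=-1+m\tau,&\ell_1&=N(\tau-\tau_-+a/2),\\ \ell_2&=N(\tau-\tau_+-a/2)+u,\qquad&\ell_3&=N\tau+N^2(u-\mu_-+a/2),\end{aligned}$$
$$B_1=\max\{\ell_0,\ell_2,\min\{P,\ell_1\}\},\qquad B_0=\min\{\ell_3,B_1\}.$$
On $V\times Z$, each $\ell_i$ is nondecreasing in $u$ and satisfies $\partial_\tau\ell_i>\max\{0,F(\ell_i)\}$. For $\ell_0$, this is because $F(\ell_0)\le\Lambda ma<m$. Hence each $\ell_i$ satisfies (B1).

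For large $N$, the following identities hold on $V\times Z$, each with a positive margin over the competing terms:

- $B_1=\ell_0$ for $\tau\le\tau_--a$;
- $B_1=P$ for $\tau_-\le\tau\le\tau_+$;
- $B_1=\ell_2>P_+$ for $\tau\ge\tau_++a$;
- $B_0=\ell_3<-3$ for $u\le\mu_--a$, and $B_0=B_1$ for $u\ge\mu_--a/4$.

We check (P3), with $\delta'$, for $B_0$. Let $\nu\le\mu$ and $p=\psi_{\delta'}(B_0(\nu,\tau))$. Then $p<\ell_3(\mu,\tau+\delta')$, so it remains to show that $p<B_1(\mu,\tau+\delta')$. This is clear if $B_1(\nu,\tau)$ equals $\ell_0$ or $\ell_2$. If $\nu\le\mu_--a$, then $p<-1\le\ell_0(\tau+\delta')$.

In the remaining case, $(\nu,\tau)\in W_a$ and $B_1=\min\{P,\ell_1\}$ there. If $\tau+\delta'\le\tau_++a$, we apply (P3) to $P$ and $\ell_1$. Otherwise $B_1(\mu,\tau+\delta')>P_+\ge p$.

Now replace each binary minimum and maximum by $(p_1+p_2\mp|p_1-p_2|_*)/2$, where $|\cdot|_*$ is smooth, convex, and equal to $|\cdot|$ outside a short interval around $0$. The resulting function $B$ is uniformly close to $B_0$. Its gradient at any point is a convex combination of the gradients of those of the five functions whose values there are close to $B$. The function $P$ has weight zero outside $W_a$, and only $\ell_2,\ell_3$ contribute for $\tau\ge\tau_++a$. All the inequalities are strict on compact sets, so (B1)–(B3) hold once the interval is short enough.

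**Step 2: a planar system with a nonadditive input.** For $\eta>0$ put
$$b(u,z)=B\Big(u,\frac z{1+\eta u}\Big),\qquad A(u,z)=(1+\eta u)\,\partial_zb-F(b)-\eta u(1+z).$$
Let $\bar\theta=2+\max_{V\times Z}B$, $Y=Z\times[-2,\bar\theta]$ and $z_1=\tau_++\delta+1$.

As $\eta\to0$, $b\to B$ in $C^1(V\times Z)$. We can therefore fix $\eta$, with $\eta(\mu_++1)(\tau_++1)\le1/2$, so that the following hold on $V\times Z$.

- **(a)** $2a_0\le A\le a_1$ for some positive constants $a_0,a_1$.
- **(b)** $\partial_zb>0$ for $z\ge\delta'$, and $\partial_ub>0$ for $z\ge z_1$. Moreover $b<\bar\theta-1$, and $b<-3$ for $u\le\mu_-/2$.
- **(c)** Let $\nu\le\mu$, and let $\dot z=1+\eta\mu$ and $\dot\theta=F(\theta)+\eta\mu(1+z)$. If $z(0)\le z_1$ and $\theta(0)\le b(\nu,z(0))+\eta$, then $\theta(\delta')<b(\mu,z(\delta'))$.
- **(d)** $F(\theta)+\eta u(1+z)$ is positive at $\theta=-2$ and negative at $\theta=\bar\theta$.

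In (c) it suffices to consider the largest $\theta(0)$, and at $\eta=0$ the statement is (P3) for $B$.

Choose three smooth functions:

- a nondecreasing $\sigma$, equal to $0$ for $u\le0$ and to $1$ for $u\ge\mu_-/2$;
- a function $c$ with values in $[-1,1]$, with $c(z)=1$ for $z\le L-1$ and $c(L)=-1$;
- a nondecreasing $\chi$, with $\chi(E)=0$ for $E\le0$ and $\chi(E)=E$ for $E\ge a_0$.

For $y=(z,\theta)$ and $k>a_1/\eta$, define $\dot y=g(y,u)$ by
$$\begin{aligned}\dot z&=\sigma(u)c(z)-(1-\sigma(u))\kappa z+\eta u,\\ \dot\theta&=F(\theta)+\eta u(1+z)+\chi(E),\qquad E(u,y)=A(u,z)+k\big(b(u,z)-\theta\big).\end{aligned}\tag{6}$$
The term $\chi(E)$ is a version of the classical penalty approximation of reflection at an obstacle. Note that
$$E\ge0\ \Longrightarrow\ \theta\le b+a_1/k<b+\eta .\tag{7}$$
Hence $E<0$ on $Y$ if $u\le\mu_-/2$ or $\theta=\bar\theta$. We also have $\dot z\ge(\kappa-\eta)a>0$ at $z=-a$, and $\dot z\le-1/2$ at $z=L$. Together with (d), this shows that $g$ points strictly into $Y$ for all $u\in V$. Since $c(z)+\kappa z\ge0$ on $Z$, we have $\partial_ug_1\ge\eta$.

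Under a constant input $\mu\ge\mu_-/2$, and while $z\le L-1$, the gap $d=\theta-b(\mu,z)$ obeys
$$\dot z=1+\eta\mu,\qquad \dot d=F(b+d)-F(b)+\chi(A-kd)-A .\tag{8}$$
So $d=0$ is invariant. By (B2), the solution from $y^\ast=(0,-1)$ is
$$y^0(\mu,t)=\big((1+\eta\mu)t,\ B(\mu,t)\big)\qquad\text{for }\mu\in V,\ \mu\ge\mu_--a/4,\ 0\le t\le\tau_++1.\tag{9}$$

**Step 3: positivity after the transient.** Let
$$\mathcal I=\big(\mathcal U\times[\delta,2\delta]\big)\cup\big(\{0\}\times[\delta_0,2\delta_0]\big).$$
Let $\Phi$ be the Jacobian at $y$ of the time-$t$ map of $g(\cdot,\mu)$. Let
$$G(y,v,\mu)=\int_0^1\partial_ug\big(y,\mu+\xi(v-\mu)\big)\,d\xi$$
be the slope of the chord of $g(y,\cdot)$ between $\mu$ and $v$.

*Claim.* For large $k$ and all $(\mu,t)\in\mathcal I$, $y\in Y$ and $v\in V$, we have $\Phi G\gg0$. Moreover, $\Phi_{21}>0$ if $\mu>0$.

To prove this, consider the variational equation
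$$\dot\zeta=(\partial_zg_1)\,\zeta,\qquad \dot\vartheta=\big(\eta\mu+\chi'(E)\,\partial_zE\big)\zeta+\big(F'(\theta)-k\chi'(E)\big)\vartheta,\tag{10}$$
started at $G$ or at $(1,0)$. In both cases $\zeta(0)\ge\eta$ and $|\vartheta(0)|\le Ck$. Here and below, $C$ denotes constants independent of $k,\mu,t,y,v$. In particular, $\zeta$ stays positive.

Since $\eta(1+z)>0$, the claim follows at once from (10) under the following condition:

$(*)$ $\chi'(E)\,\partial_zE\ge0$ along the trajectory up to time $t$, and all chords of $\chi(E(\cdot,y))$ with one end at $\mu$ have nonnegative slope.

The chord condition holds, in particular, if $E(\nu,y)\le0$ for all $\nu\le\mu$ in $V$. By (b), we may take $k$ so large that $\partial_zE>0$ for $z\ge\delta'$ and $\partial_uE>0$ for $z\ge z_1$.

*Case 1: $\mu\le\mu_-/2$.* Then $E(\nu,\cdot)<0$ on $Y$ for all $\nu\le\mu$, so $(*)$ holds.

*Case 2: $\mu>\mu_-/2$ and $z(0)\ge z_1$.* Then $z$ stays above $z_1$, so $(*)$ holds.

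In the other two cases, $\mu>\mu_-/2$ and $z(0)<z_1$. Then $z<L-1$ up to time $2\delta$, so (8) applies and $\zeta$ is constant. Also, $z\ge\delta'$ from time $\delta-2a$ onwards.

*Case 3: $E\le0$ along the trajectory on $[0,\delta-2a]$.* The first part of $(*)$ holds, since $\partial_zE>0$ afterwards. Suppose that $E(\nu,y)>0$ for some $\nu\le\mu$. Then (7) and (c) give $d(\delta')<0$. So $E>0$ at time $\delta'<\delta-2a$, a contradiction. Thus $(*)$ holds.

*Case 4: $E>0$ at some time in $[0,\delta-2a]$.* At that time $d\le a_1/k$. For $a_0/k\le d\le a_1/k$ and large $k$, (8) gives
$$\dot d\le\Lambda a_1/k+\chi(A-a_0)-A=\Lambda a_1/k-a_0\le-a_0/2 .$$
Hence, for large $k$, $d\le a_0/k$ throughout $[\delta-a,2\delta]$. On this interval $E\ge a_0$ and $\chi'(E)=1$. Linearizing (8), we find that $\Delta=\vartheta-\zeta\,\partial_zb$ satisfies
$$\dot\Delta=(F'(\theta)-k)\Delta+\big(F'(\theta)-F'(b)\big)\zeta\,\partial_zb .$$
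Since $\chi'\ge0$, (10) gives $|\Delta(\delta-a)|\le Ck\zeta$. Therefore
$$|\Delta(t)|\le C\Big(ke^{-(k-\Lambda)a}+\frac1{k-\Lambda}\Big)\zeta\qquad\text{for }t\in[\delta,2\delta].$$
For $z\ge\delta'$, the derivative $\partial_zb$ has a positive lower bound independent of $k$. So $\vartheta(t)>0$ for large $k$. This proves the claim, and we fix $k$.

**Step 4: making all entries positive.** The matrix $\Phi$ is lower triangular with positive diagonal. From now on, we express planar vectors and matrices in the coordinates $(z,\theta-\beta z)$, with a small $\beta>0$. The entry $\Phi_{21}$ becomes $\Phi_{21}+\beta(\Phi_{22}-\Phi_{11})$, and the other entries do not change.

On the compact set $\mathcal I\times Y$, the old entry is nonnegative and vanishes only for $\mu=0$. There $\Phi_{22}\ge e^{-\Lambda t}>e^{-\kappa t}=\Phi_{11}$. So for small $\beta$ the new entry is positive everywhere, and $\Phi G\gg0$ persists.

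Next, add the term
$$\gamma\big(\theta-\sigma(u)b(u,z)+1-\sigma(u)\big)$$
to the first equation of (6), and keep the names $g,\Phi,G$. This term vanishes along (9), so (9) remains valid. For small $\gamma>0$, all the strict inequalities persist, and $\Phi_{22}>0$ on $[0,2\delta]$. The entry $\Phi_{12}$ starts at zero and solves a scalar linear equation with forcing $\gamma\Phi_{22}$, so it becomes positive. Thus
$$\Phi\gg0\quad\text{and}\quad\Phi G\gg0\qquad\text{on }\mathcal I\times Y\times V.\tag{11}$$
Near $Y$, the unforced field $g(\cdot,0)$ is now
$$\dot z=-\kappa z+\gamma(\theta+1),\qquad\dot\theta=F(\theta).\tag{12}$$

**Step 5: a filter that preserves the pulse response.** Cut off $g$ outside a neighborhood of $Y\times V$. Put $Q(y,v)=G(y,v,0)$, so that $g(y,v)=g(y,0)+vQ(y,v)$. Consider
$$\epsilon\dot v=u-v,\qquad\dot y=g(y,0)+u\,Q_\epsilon(y,v).\tag{13}$$
We construct $Q_\epsilon$, tending to $Q$ with all derivatives as $\epsilon\to0$, so that the solution from $(0,y^\ast)$ with $u=\mu$ satisfies
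$$y(\tau)=y^0(\mu,\tau)\qquad\text{for }(\mu,\tau)\in W.\tag{14}$$

Along this solution $v=\mu\omega(t)$, where $\omega(t)=1-e^{-t/\epsilon}$. Let $y^\epsilon(\mu,t)$ be the solution obtained with $Q$ in place of $Q_\epsilon$. Since $\|1-\omega\|_{L^1}\le\epsilon$, Gronwall's inequality shows that $y^\epsilon\to y^0$ uniformly on the range in (9), with all $\mu$-derivatives. On the rectangle
$$W'=[\mu_--a/4,\ \mu_++a/4]\times[\tau_-/4,\ \tau_++1],$$
$\omega$ tends to $1$ with all derivatives. The differential equation then gives $y^\epsilon\to y^0$ in $C^\infty(W')$.

Take a smooth cutoff $\pi(\mu,t)$, equal to $1$ on $W$, with support in $\operatorname{int}W'\cap\{t\ge\tau_-/2\}$. Put
$$\tilde y=y^\epsilon+\pi\,(y^0-y^\epsilon),\qquad \rho_\epsilon=\frac{\partial_t\tilde y-g(\tilde y,0)}{\mu}-Q(\tilde y,\mu\omega).$$
The residual $\rho_\epsilon$ vanishes outside the support of $\pi$ and tends to $0$ with all derivatives.

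Let $\tilde z$ be the $z$-component of $\tilde y$. The map $\Xi_\epsilon=(\mu\omega,\tilde z)$ tends in $C^\infty(W')$ to the embedding $(\mu,(1+\eta\mu)t)$. So it is an embedding for small $\epsilon$, and each derivative of its inverse is bounded uniformly in $\epsilon$. Define
$$Q_\epsilon(y,v)=Q(y,v)+\rho_\epsilon\big(\Xi_\epsilon^{-1}(v,z)\big),$$
where the last term is extended by zero.

This term is supported in $z\ge\tau_-/2-o(1)$, while $\tilde z\le3\tau_-/8+o(1)$ for $t\le\tau_-/4$. Hence it does not act before time $\tau_-/4$, and afterwards it equals the residual. So $(\mu\omega,\tilde y)$ solves (13), which proves (14).

**Step 6: making the input additive.** Define $H(v,q)$ by
$$\partial_vH=\epsilon\,Q_\epsilon(H,v),\qquad H(0,q)=q .$$
For each $v$, this is a diffeomorphism in $q$. As $\epsilon\to0$, $H-q\to0$ with all derivatives on compact sets. The substitution $y=H(v,q)$ cancels $u$ from the second equation of (13) and gives
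$$\epsilon\dot v=u-v,\qquad\dot q=g_\epsilon(q,v):=(\partial_qH)^{-1}\big(g(H,0)+vQ_\epsilon(H,v)\big).\tag{15}$$
Here $g_\epsilon\to g$ in $C^1$. For small $\epsilon$ and all $u\in\mathcal U$, the field (15) therefore points strictly into $V\times Y$.

It remains to verify eventual positivity. The use of a singular limit for this purpose follows Wang and Sontag (2008), and we give the computation directly. Under a constant input, $v(t)=\mu+(v_0-\mu)e^{-t/\epsilon}$. Let $\Phi_\epsilon(t,t')$ be the transition matrix of $\partial_qg_\epsilon$ along the solution. By Gronwall's inequality, $q$ and $\Phi_\epsilon$ converge to their counterparts for $g(\cdot,\mu)$, uniformly in all the data. Substituting $\xi=e^{-t'/\epsilon}$ in the variation of constants formula, we get
$$\frac{\partial q(t)}{\partial(\epsilon v_0)}=\int_{e^{-t/\epsilon}}^1\Phi_\epsilon(t,t')\,\partial_vg_\epsilon\big(q(t'),\mu+\xi(v_0-\mu)\big)\,d\xi\ \longrightarrow\ \Phi\,G(q_0,v_0,\mu).$$
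The convergence is uniform on $\mathcal I\times Y\times V$, because the integrand is bounded and $t'=\epsilon\ln(1/\xi)\to0$ uniformly for $\xi$ away from $0$.

Let $\mathbf 1=(1,1)^T$. By (11), we can fix $\varkappa>0$, independent of $\epsilon$, with $\Phi-\varkappa\,\Phi G\mathbf 1^T\gg0$. Set
$$x=(\epsilon v+\varkappa\mathbf 1^Tq,\ q),$$
and let $\mathcal D$ be the image of $V\times Y$ under this linear map. Then $\mathcal D$ is compact and convex, and (15) takes the form (5). Uniformly for $(\mu,t)\in\mathcal I$ and all initial states,
$$D\phi^\mu_t\ \longrightarrow\ \begin{pmatrix}\varkappa&\varkappa\\1&0\\0&1\end{pmatrix}\Big(\ \Phi G\ \ \Big|\ \ \Phi-\varkappa\,\Phi G\mathbf 1^T\ \Big)\gg0 .$$
So $D\phi^\mu_t\gg0$ on $\mathcal I\times\mathcal D$ for small $\epsilon$. Every $t\ge\delta$ is a sum of numbers in $[\delta,2\delta]$, so the chain rule shows that the system is $\delta$-monotone. In the same way, $D\phi^0_t\gg0$ for $t\ge\delta_0$.

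**Step 7: the unforced dynamics.** Let $\Theta(x)$ be the value of $\theta$ at $H(v,q)$. In the coordinates $(v,y)$, the unforced system is $\epsilon\dot v=-v$ together with (12). It has exactly two stable fixed points, with basins $\mathcal B^\ast=\{\Theta<0\}$ and $\mathcal B^\bullet=\{\Theta>0\}$, and $x^\ast$ corresponds to $(0,y^\ast)$. The union of the basins is dense because $\nabla\Theta\neq0$. The eigenvalues at both points are $\lambda$, $-\kappa$ and $-1/\epsilon$, so $\lambda$ is dominant for small $\epsilon$.

The function $s_0\circ\Theta$ is a smooth eigenfunction for $\lambda$, so its gradient at $x^\bullet$ is a multiple of $w$. The multiple is positive. Indeed, by (13), $\partial_{x_1}\Theta(x^\bullet)$ is the $\theta$-component of $Q_\epsilon(y,0)$, which tends to $\eta(1+z)>0$. Thus $s=s_0\circ\Theta$ for a suitable normalization.

Finally, (14), (9) and (B2) give $\Theta(\phi^\mu_\tau(x^\ast))=P(\mu,\tau)$ on $W$. Assumption A3 holds because $P>0$ somewhere. ∎

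*Proof of Theorem 4.* (i) Choose $0<\tau_-<\min\hat T$ and $\tau_+>\max\hat T$. Let
$$h=\min_{\nu\le\mu}\big(\hat T(\nu)+\delta-\hat T(\mu)\big)\in(0,\delta],$$
and take $K>\Lambda\delta/h\ge\Lambda$. Put $\theta_\alpha=s_0^{-1}(-\alpha)$ for finite $\alpha$, and $\theta_\infty=0$. Define
$$P(\mu,\tau)=(1+\theta_\alpha)\,e^{K(\tau-\hat T(\mu))}-1 .$$
Since $F(\theta)\le\Lambda(1+\theta)$ for $\theta\ge-1$, the identity $\partial_\tau P=K(1+P)$ gives (P1) and (P2). For $\nu\le\mu$,
$$1+P(\mu,\tau+\delta)\ge e^{Kh}\big(1+P(\nu,\tau)\big)>e^{\Lambda\delta}\big(1+P(\nu,\tau)\big)\ge1+\psi_\delta(P(\nu,\tau)),$$
which is (P3). The function $P(\mu,\cdot)$ crosses $\theta_\alpha$ exactly at $\hat T(\mu)$. By Theorem 3, the system given by Proposition 7 therefore has $T_\alpha=\hat T$ on $[\mu_-,\mu_+]$.

(ii) Put $P=s_0^{-1}\circ\hat r>0$. Since $s_0'>0$, $s_0'F=\lambda s_0$ and $s_0\circ\psi_\delta=e^{\lambda\delta}s_0$, conditions (R1)–(R3) for $\hat r$ are equivalent to (P1)–(P3) for $P$. Proposition 7 gives a system with $W\subset\mathcal S$ and $r=s_0\circ P=\hat r$ on $W$. ∎
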